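# Online Tensor Completion without Trimming: the Critical Step Size and the Price of Ill-Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Riemannian gradient descent (oRGrad) algorithm of Li, Cai, Chen and Xia completes a low-rank tensor from a stream of entries without trimming its iterates. Its known guarantee requires a step size proportional to $\kappa^{-(4m+2)}$, where $m$ is the order and $\kappa$ the condition number. We show that this exponent can be lowered to $2-2/m$ and no further. For a tensor of side $d$, rank $r$ and incoherence $\mu$, oRGrad converges linearly from every incoherent warm start if its step size is below $[(\mu r)^{m-1}\kappa^{2-2/m}d]^{-1}$ by a factor of order $\log d$. Conversely, when the dimension is large relative to $\kappa$, we construct noiseless instances on which a step size a constant factor above this value amplifies the error by a factor of order $\kappa$, with probability at least $0.9$. The upper bound holds because the retraction never increases ridge leverage scores. The lower bound comes from a cascade of rows with growing leverage.

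## 1 Introduction

Many tensor data sets, such as ratings indexed by user, item and context, are revealed one entry at a time. Low-rank completion of such data depends on *incoherence*, meaning that no small set of coordinates carries much of the signal. The iterates of an algorithm need this property too, since otherwise one observation can cause a very large update. Offline methods often enforce it by trimming (Tong et al., 2022).

Online methods can maintain incoherence on their own. For matrices, Jin et al. (2016) proved this for stochastic gradient descent, with a sample size proportional to $\kappa^4$. Zhang et al. (2022) removed $\kappa$ for positive semidefinite matrices by preconditioning, but their initial error must be of order $\mu r/d$ times the smallest singular value. For tensors, Li et al. (2023) introduced oRGrad and proved that it needs no trimming and only $\tilde O(d)$ entries after a warm start. Cai, Li, Zhang and Zhang (2026) extended the algorithm to tensor trains.

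Riemannian methods are valued for their insensitivity to ill-conditioning. In linear regression, the step size and convergence rate of oRGrad are free of $\kappa$. In offline matrix completion, Riemannian gradient descent needs a sample size only logarithmic in $\kappa$ (Cai, Lu and You, 2026). For online completion, however, Theorem 6 of Li et al. (2023) requires, for equal ranks,
$$\eta\lesssim \big[\mu^{2m-1}r^{2m+1}\kappa^{4m+2}d\big]^{-1}.$$
Reducing the error by a constant factor takes about $1/\eta$ observations, so this restriction determines the sample size.

We ask how much of the restriction is real. The closest lower bound we know, in Cai, Lu and You (2026), shows that the ordinary spectral initializer needs a factor $\kappa^2$. It does not concern the iterations.

**Our contributions.** We identify the critical step size as
$$\eta_{\mathsf{crit}}=\big[(\mu r)^{m-1}\kappa^{2-2/m}d\big]^{-1}.$$

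(a) For $\eta\lesssim\eta_{\mathsf{crit}}/\log d$, oRGrad converges linearly from any incoherent start in a ball of constant radius (Theorem 1). This improves the powers of $\kappa$, $\mu$ and $r$. The result also covers noise, with the same statistical error as before.

(b) For $\eta$ a large constant times $\eta_{\mathsf{crit}}$, and in sufficiently high dimension, oRGrad can leave a ball of constant radius after starting at distance $O(1/\kappa)$ (Theorems 2 and 3). This happens without noise and with probability at least $0.9$. Hence all three powers are optimal.

| Algorithm | Initial error, in units of $\lambda_{\min}$ | Observations per constant-factor gain |
|---|---|---|
| SGD, $m=2$ (Jin et al., 2016) | constant | $\tilde O(\mu r\kappa^4d)$ |
| ScaledSGD, $m=2$ (Zhang et al., 2022) | $\mu r/d$ | $\tilde O(\mu rd)$ |
| oRGrad (Li et al., 2023) | constant | $\tilde O(\mu^{2m-1}r^{2m+1}\kappa^{4m+2}d)$ |
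| oRGrad (this paper) | constant | $\tilde O((\mu r)^{m-1}\kappa^{2-2/m}d)$ |
| oRGrad (this paper) | $\sqrt{\mu r/d}$ | $\tilde O((\mu r)^{m-1}d)$ |

*Table 1: Noiseless online completion from an incoherent warm start.*

## 2 Methodology

### 2.1 Background and notations

Tensors have order $m\ge2$ and side $d\ge2$. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $m$. We write $\mathcal T_{(j)}$ for the mode-$j$ unfolding of $\mathcal T$, and $P_j$, $Q_j$ for the projectors onto its column and row spaces.

The unknown tensor $\mathcal T^*$ has Tucker rank $\mathbf r=(r_1,\dots,r_m)$, and starred symbols refer to it. Put $r=\max_jr_j$ and $\mathsf{dof}=\prod_jr_j+d\sum_jr_j$. The smallest and largest nonzero singular values among its unfoldings are $\lambda_{\min}$ and $\kappa\lambda_{\min}$. A tensor of rank $\mathbf r$ is *$\mu$-incoherent* if $\|P_je_i\|^2\le\mu r/d$ for all $i,j$.

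The projection onto the tangent space at $\mathcal T$ is (Koch and Lubich, 2010)
$$\mathcal P\mathcal Z=\mathcal Z\times_{j=1}^mP_j+\sum_{j=1}^m\mathcal Z^j,\qquad \mathcal Z^j_{(j)}=P_j^\perp\mathcal Z_{(j)}Q_j.\tag{1}$$
Its rank is at most $\mathsf{dof}$. Since $Q_j\preceq\otimes_{k\ne j}P_k$, the summands are orthogonal and
$$(\mathcal P\mathcal Z)_{(j)}Q_j=\mathcal Z_{(j)}Q_j,\qquad P_j^\perp(\mathcal P\mathcal Z)_{(j)}=P_j^\perp\mathcal Z_{(j)}Q_j.\tag{2}$$

### 2.2 Online Riemannian gradient descent

At each time $t$, an independent uniform index $\omega\in[d]^m$ is drawn. We observe $\langle\mathcal X_t,\mathcal T^*\rangle+\epsilon_t$, where $\mathcal X_t=d^{m/2}e_{\omega_1}\otimes\cdots\otimes e_{\omega_m}$. With $\Delta_t=\mathcal T_t-\mathcal T^*$, the update of Li et al. (2023) is
$$z_t=\langle\mathcal X_t,\Delta_t\rangle-\epsilon_t,\qquad \mathcal D_t=-\eta z_t\,\mathcal P\mathcal X_t,\qquad \mathcal T_{t+1}=\mathsf{HOSVD}_{\mathbf r}(\mathcal T_t+\mathcal D_t).$$
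Here $\mathcal P$ is taken at $\mathcal T_t$. The map $\mathsf{HOSVD}_{\mathbf r}$ projects each mode $j$ onto the top $r_j$ left singular vectors of the corresponding unfolding. We write $\omega_{-j}$ for $\omega$ without its $j$-th coordinate.

## 3 Online Noisy Tensor Completion below the Critical Step Size

**Assumption 1.** The $\epsilon_t$ are independent of each other and of the indices. They are centered, have variance at most $\sigma^2$, and satisfy $|\epsilon_t|\le B$.

Define $v=\mathsf{dof}\,\sigma^2+B^2\log d$ and $\bar\kappa=\kappa+B/\lambda_{\min}$.

**Theorem 1.** *There are $c,C_1>0$ depending only on $m$ with the following property. Suppose Assumption 1 holds, $\mathcal T^*$ and $\mathcal T_0$ have rank $\mathbf r$ and are $\mu$-incoherent, and*
$$\|\Delta_0\|_F^2+\eta v\le c\lambda_{\min}^2,\qquad \eta\le\frac{c}{(\mu r)^{m-1}\bar\kappa^{2-2/m}\,d\log d}.$$
*Then, with probability at least $1-Td^{-10}$, for all $t\le T$ the iterate $\mathcal T_t$ is $72\mu\bar\kappa^{2/m}$-incoherent and*
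$$\|\Delta_t\|_F^2\le2(1-\eta/4)^t\|\Delta_0\|_F^2+C_1\eta v.\tag{3}$$
*If $\sigma=B=0$ and also $\|\Delta_0\|_F^2\le\lambda_{\min}^2\mu r/d$, the statement holds with $\bar\kappa$ replaced by $1$ throughout.*

**Comparison with the earlier guarantee.** Symmetric sub-Gaussian noise is covered by truncation at $B\asymp\sigma\sqrt{\log d}$. This costs $Td^{-10}$ in probability and gives $v\lesssim\mathsf{dof}\,\sigma^2$, so (3) is the Frobenius bound of Li et al. (2023). Their stated step size condition has no $\log d$, and they also prove an entry-wise bound, which we do not pursue.

Their theorem allows a $10\mu\kappa^2$-incoherent start. For such a start, Theorem 1 gives the exponent $2m-2/m$ in place of $4m+2$. Their own initializer is $O(\mu)$-incoherent, so the exponent $2-2/m$ applies to it.

**Ridge leverage scores.** The proof uses the stopped martingale scheme of Jin et al. (2016), and its drift computation parallels the one for ordinary leverage in Zhang et al. (2022). The new step is to track *ridge* leverage scores (Alaoui and Mahoney, 2015), with ridge $\lambda_{\min}^2\kappa^{2/m}$. These scores are monotone and concave in the Gram matrix of an unfolding, and HOSVD can only decrease that matrix. No series expansion of spectral projectors is then needed.

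## 4 Instability of oRGrad above the Critical Step Size

**Example 1.** Let $\kappa\ge2$, and let $d\ge2\kappa^4$ be even. Put $s_i=(-1)^i$, $\mathbf a=d^{-1/2}(1,\dots,1)$ and $\mathbf x=d^{-1/2}(s_1,\dots,s_d)$. Let $S=\{1,\dots,2\lceil d/(2\kappa^4)\rceil\}$, and obtain $\mathbf a_0$ from $\mathbf a$ by zeroing the coordinates in $S$. Define
$$\mathcal T^*=\kappa\,\mathbf a^{\otimes m}+\mathbf x^{\otimes m},\qquad\mathcal T_0=\kappa\,\mathbf a_0^{\otimes m}+\mathbf x^{\otimes m}.$$
Both tensors have rank $(2,\dots,2)$ and are $2$-incoherent. Moreover $\lambda_{\min}=1$, the condition number is $\kappa$, and
$$\|\Delta_0\|_F^2\le m\kappa^2|S|/d\le2m/\kappa^2.\tag{4}$$

Put $\beta=\log m/\log(2-1/m)$.

**Theorem 2.** *There are $\theta,C>0$ depending only on $m$ with the following property. Run oRGrad without noise on Example 1, with $\kappa\ge C$, $d\ge\kappa^C$ and $0<\eta\le\theta^2/d$. Define*
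$$\Lambda=\eta d\kappa^{2-2/m},\qquad n=\big\lfloor2\theta\min\{\eta^{-1},d\kappa^2\}\big\rfloor,\qquad\zeta=\min\{t:\|\Delta_t\|_F>\theta\}.$$

*(a) With probability at least $0.99$, $\|\Delta_t\|_F^2\ge\|\Delta_0\|_F^2/(8m)$ for all $t\le\min\{n,\zeta\}$.*

*(b) If $\Lambda\ge C$ and*
$$\log d\ge C\log\kappa\cdot(\log\kappa/\log\Lambda)^\beta,\tag{5}$$
*then $\zeta\le n$ with probability at least $0.99$.*

**A dilemma between speed and stability.** Take $\log d\asymp(\log\kappa)^{1+\beta}$ with a large constant, and any $\eta\le\theta^2/d$. If $\Lambda\ge C$, the bound (3) fails by a factor of order $\kappa^2$. If $\Lambda<C$, oRGrad needs $\Omega(d\kappa^{2-2/m})$ observations to reduce the squared error by the factor $8m$ without leaving the ball. Theorem 1 matches this up to $\log d$, which here is polylogarithmic in $\kappa$.

Condition numbers polynomial in $d$ are also covered. For fixed $\varepsilon>0$ and $\Lambda\ge\kappa^\varepsilon$, condition (5) only asks that $d$ exceed a fixed power of $\kappa$.

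**Origin of the exponent.** The following heuristic guides the proof. Put $\gamma=\eta d$. A row in $S$ has residuals of size $\kappa$ and needs about $1/\gamma$ visits to be corrected. Meanwhile its coordinate in the weak component performs a random walk with steps $\gamma\kappa$, and reaches size $A=\kappa\sqrt\gamma$. An observation at which $m$ such rows meet multiplies their weak coordinates by about $1-\gamma A^{2m-2}=1-\Lambda^m$. For large $\Lambda$ this produces larger rows, which then meet in turn.

**Scope.** Theorem 2 concerns oRGrad from a worst-case warm start. It does not bound other algorithms, and it does not describe the iterates after they leave the ball. Some relation between $d$ and $\kappa$ is necessary. Indeed, Step 2 of Appendix C.1 with $N=d^m$ gives noiseless convergence for $\eta\le c/(d^m\log d)$ and every $\kappa$.

### 4.1 General rank and incoherence

**Theorem 3.** *Let $r\ge2$, let $d'$ be even, let $d\ge rd'/2$, and put $\mu=2d/(rd')$. Suppose*
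$$\Lambda:=\eta d\,(\mu r/2)^{m-1}\kappa^{2-2/m}\in\big[C,\ \theta^2\kappa^{2-2/m}\big],$$
*that $\kappa\ge C$ and $d'\ge\kappa^C$, and that (5) holds for $d'$. Then there are $2\mu$-incoherent tensors $\mathcal T^*,\mathcal T_0$ of rank $(r,\dots,r)$, with $\lambda_{\min}=1$, condition number $\kappa$ and $\|\Delta_0\|_F\le\sqrt{2m}/\kappa$, such that noiseless oRGrad has $\|\Delta_t\|_F>\theta$ for some $t\le\lceil1/\eta\rceil$ with probability at least $0.9$.*

In this regime, the step size condition of Theorem 1 is therefore sharp jointly in $\mu$, $r$, $\kappa$ and $d$, up to one factor of $\log d$.

## A Martingale Concentration Inequality

Freedman (1975) proved the following. If martingale differences are bounded by $b$, and their conditional variances sum to at most $V$, then their sum exceeds $x$ with probability at most $\exp(-x^2/(2V+2bx/3))$.

**Lemma 1.** *Let $Y_t$ be adapted with $Y_0\le1/2$, let $\zeta$ be a stopping time, and let $0<a\le1$. Suppose that for $t<\zeta$,*
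$$Y_{t+1}\le(1-a)Y_t+a/2+\chi_t,$$
*where $\chi_t$ is a martingale difference with $|\chi_t|\le b$ and conditional variance at most $ab$. Then $\mathbb P(\zeta\ge t,\ Y_t>1)\le e^{-1/(10b)}$ for every $t$.*

*Proof.* On $\{\zeta\ge t\}$ we have $Y_t\le\frac12+\sum_{l<t}(1-a)^{t-1-l}\chi_l\mathbf 1\{l<\zeta\}$. Apply Freedman's inequality with $V=b$ and $x=1/2$. ∎

## B Technical Lemmas

We normalize $\lambda_{\min}=1$. If $\mathcal T$ has rank at most $\mathbf r$ and $\Delta=\mathcal T-\mathcal T^*$ satisfies $\|\Delta\|_F\le1/20$, we call $\mathcal T$ *close*. A close tensor has rank exactly $\mathbf r$, and its nonzero singular values lie in $[1/2,2\kappa]$.

### B.1 Geometry and ridge leverage

The first lemma is known (Koch and Lubich, 2010; Li et al., 2023, Lemma 1). We include a short proof.

**Lemma 2.** *If $\mathcal T$ is close, then $\|\Delta-\mathcal P\Delta\|_F\lesssim\|\Delta\|_F^2$. If also $\mathcal D$ is tangent and $\|\mathcal D\|_F\le1/4$, then $\|\mathsf{HOSVD}_{\mathbf r}(\mathcal T+\mathcal D)-\mathcal T-\mathcal D\|_F\lesssim\|\mathcal D\|_F^2$.*

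*Proof.* Write mode-$j$ unfoldings in $2\times2$ block form relative to $P_j$ and $Q_j$, and let $\Sigma$ be the nonzero block of $\mathcal T_{(j)}$. For $\|\mathcal Z\|_F\le1/4$, the matrix $(\mathcal T+\mathcal Z)_{(j)}$ has rank $r_j$ exactly when
$$Z_{22}=Z_{21}(\Sigma+Z_{11})^{-1}Z_{12}.$$
The right side has norm at most $4\|\mathcal Z\|_F^2$.

Taking $\mathcal Z=-\Delta$ gives $\|P_j^\perp\Delta_{(j)}Q_j^\perp\|_F\le4\|\Delta\|_F^2$. Split $\Delta$ into $2^m$ pieces by applying $P_j$ or $P_j^\perp$ in each mode. By (1), $\Delta-\mathcal P\Delta$ consists of the pieces with at least two factors $P^\perp$, and the pieces with only $P_j^\perp$, multiplied by $Q_j^\perp$. Each is an orthogonal component of some $P_j^\perp\Delta_{(j)}Q_j^\perp$. This proves the first claim.

For $\mathcal Z=\mathcal D$ we have $Z_{22}=0$ by (2). So each unfolding of $\mathcal T+\mathcal D$ is within $4\|\mathcal D\|_F^2$ of rank $r_j$. The squared HOSVD error is at most the sum of the squares of these distances (De Lathauwer et al., 2000). ∎

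Fix $\tau\ge1$, a mode $j$ and a coordinate $i$. For $M=\mathcal T_{(j)}$ define
$$R=(MM^\top+\tau I)^{-1},\qquad\ell=\ell_{j,i}(\mathcal T)=1-\tau e_i^\top Re_i,\qquad p=M^\top Re_i,\qquad w=\tau Re_i.$$
We call $\ell$ a *score*. Direct computation gives $\ell\le\|P_je_i\|^2$, $\|w\|\le1$, and
$$e_i=Mp+w,\qquad M^\top w=\tau p,\qquad\ell=e_i^\top Mp=\|Mp\|^2+\tau\|p\|^2.\tag{6}$$

**Lemma 3.** *(i) For every tensor $\mathcal D$,*
$$\ell_{j,i}\big(\mathsf{HOSVD}_{\mathbf r}(\mathcal T+\mathcal D)\big)\le\ell+2w^\top\mathcal D_{(j)}p+\tau^{-1}\|\mathcal D_{(j)}^\top w\|^2.$$
*(ii) If $\mathcal T$ is close and all its scores are at most $L/d$, then*
$$\|P_jw\|^2\le\frac{4\tau L}d,\quad\|P_je_i\|^2\le\frac{9\tau L}d,\quad d\|M^\top e_i\|^2\lesssim(\kappa^2+\tau)L,\quad d^m\|\mathcal T\|_\infty^2\lesssim(\kappa^2+\tau^m)L^m.$$

*Proof.* (i) Put $M_+=M+\mathcal D_{(j)}$ and $G_+=M_+M_+^\top$. The retracted unfolding is $PM_+Q$, where $Q$ is a projector and $P$ is a projector commuting with $G_+$. Its Gram matrix is therefore at most $PG_+P\preceq G_+$. Since the score increases with the Gram matrix, the new score is at most $1-\tau e_i^\top(G_++\tau I)^{-1}e_i$. Convexity of the matrix inverse gives
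$$(G_++\tau I)^{-1}\succeq R-R(G_+-MM^\top)R.$$
Expanding $G_+$ and using (6) proves the claim.

(ii) By (6), $\|Mp\|\le\sqrt\ell$ and $\|P_jw\|\le2\|M^\top w\|\le2\sqrt{\tau\ell}$. Since $P_je_i=Mp+P_jw$, the first three bounds follow.

An entry of $\mathcal T$ is the multilinear form $\mathcal T(P_1e_{\omega_1},\dots,P_me_{\omega_m})$. Split each argument as above. The term using $Mp$ in every mode is at most $2\kappa(L/d)^{m/2}$. A term using $P_jw$ in mode $j$ is at most $\|M^\top w\|(4\tau L/d)^{(m-1)/2}\lesssim(\tau L/d)^{m/2}$. ∎

### B.2 A row-wise description of oRGrad

This subsection and Appendix C.2 use the setting of Theorem 2. Hidden constants do not depend on $\theta$. We choose $\theta$ small in terms of them, and then $C$ large in terms of $\theta$. Put
$$\gamma=\eta d\le\theta^2,\qquad K=\operatorname{diag}(\kappa,1),\qquad H=d^{1/(16m)}\ge\kappa^5.$$

Consider a factorization $\mathcal T=\mathcal C\times_{j=1}^mF_j$ with $F_j\in\mathbb R^{d\times2}$. Its *rows* are the vectors $f_{j,i}=\sqrt d\,F_j^\top e_i$, whose coordinates we call $(\alpha,\xi)$. Then
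$$\langle\mathcal X,\mathcal T\rangle=\mathcal C(f_{1,\omega_1},\dots,f_{m,\omega_m}),\qquad\mathcal T_{(j)}=F_jKV_j^\top,\qquad V_j=(\otimes_{k\ne j}F_k)\,\mathcal C_{(j)}^\top K^{-1}.$$
For $\mathcal T^*$ take $\mathcal C^*=\kappa e_1^{\otimes m}+e_2^{\otimes m}$ and $F^*=[\mathbf a,\mathbf x]$. Its rows are $f_i^*=(1,s_i)$, and $F^*,V^*$ have orthonormal columns.

A row is an *anchor* if $\|K(f_{j,i}-f_i^*)\|\le\theta$. A factorization is *anchored* if $\|\Delta\|_F\le\theta$ and each mode has at least $0.9d$ anchors.

**Lemma 4.** *An anchored factorization satisfies*
$$\|(V_j-V^*)K\|_F+\|(F_j-F^*)K\|_F+\|\mathcal C-\mathcal C^*\|_F\lesssim\theta.$$
*In particular $\|F_j\|_F^2\le3$, so each mode has at most $3d/H^2$ rows of norm above $H$.*

*Proof.* Let a bar denote restriction to the anchors of mode $j$. We have $\bar F^{*\top}\bar F^*\succeq0.8I$ and $\|(\bar F_j-\bar F^*)K\|_F\le\theta$, so $\sigma_2(\bar F_j)\ge1/2$. The identity
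$$\bar F_jK(V_j-V^*)^\top=\bar\Delta_{(j)}-(\bar F_j-\bar F^*)KV^{*\top}$$
gives $\|(V_j-V^*)K\|_F\le4\theta$, and hence $\sigma_2(V_j)\ge1/2$. Next,
$$(F_j-F^*)KV_j^\top=\Delta_{(j)}-F^*K(V_j-V^*)^\top$$
gives $\|(F_j-F^*)K\|_F\le10\theta$. The columns of $F_j$ are thus within $10\theta/\kappa$ of $\mathbf a$ and $10\theta$ of $\mathbf x$. Therefore $\|\mathcal C^*\times_jF_j-\mathcal T^*\|_F\lesssim\theta$, and so $\|(\mathcal C-\mathcal C^*)\times_jF_j\|_F\lesssim\theta$. Since $\sigma_2(F_j)\ge1/2$, the bound on the core follows. ∎

For a step with index $\omega$ and residual $z$, define
$$\phi_j=d^{(m-1)/2}V_j^\top e_{\omega_{-j}},\qquad\psi_j=(V_j^\top V_j)^{-1}\phi_j,\qquad g_j=-\gamma z\psi_j.$$
The step *visits* the $m$ rows $f_{j,\omega_j}$. It is *tame* if they all have norm at most $H$. Note that $K\phi_j$ is $\mathcal C$ contracted with the visited rows of the other modes.

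**Lemma 5.** *Let $\mathcal T,\mathcal T'$ be consecutive iterates, both within $\theta$ of $\mathcal T^*$. Given a factorization of $\mathcal T$, there is a unique factorization of $\mathcal T'$ with the same unvisited rows. If the given factorization is anchored and the step is tame, then*
$$\|K(f'_{j,\omega_j}-f_{j,\omega_j})-g_j\|\le\gamma\theta.\tag{7}$$

*Proof.* By (2), the columns of $(\mathcal T+\mathcal D)_{(j)}$ lie in the span of $F_j$ and $e_{\omega_j}$. So do those of $\mathcal T'_{(j)}$. Deleting row $\omega_j$ from $\mathcal T^*_{(j)}$ leaves a second singular value of at least $\sqrt{1-2/d}>\theta$, so $\mathcal T'_{(j)}$ keeps rank two under this deletion. The deletion therefore maps its column space bijectively onto the span of the two shortened columns of $F_j$. Their preimages form $F_j'$, and these factors determine the core.

In the anchored and tame case, Lemma 4 and (1) give
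$$|z|\lesssim H^{m+1},\qquad\|\psi_j\|\lesssim H^{m-1},\qquad\|\mathcal P\mathcal X\|_F^2\lesssim dH^{2m-2}.$$
Hence $\delta:=\|\mathcal D\|_F^2\lesssim\gamma^2d^{-3/4}$. By (2) and Lemma 2,
$$\mathcal T'_{(j)}V_j(V_j^\top V_j)^{-1}=F_jK+d^{-1/2}e_{\omega_j}g_j^\top+O(\delta)$$
in Frobenius norm. The left side equals $F_j'J$ for some $2\times2$ matrix $J$. The unvisited rows show that $\|J-K\|\lesssim\delta$. The visited row shows that
$$f'^\top J=(Kf+g_j)^\top+O(\sqrt d\,\delta).$$
Multiply on the right by $J^{-1}K=I+O(\delta)$, and use $\|Kf+g_j\|\lesssim H^{2m}\le\sqrt d$. The error in (7) is $O(\sqrt d\,\delta)\le\gamma\theta$. ∎

Put $u=\kappa^{1/m}$, so that $\gamma u^{2m-2}=\Lambda$. A row has *level $\nu$* if $|\xi|\ge\nu u$ and $|\alpha|\le|\xi|/(2u)$.

**Lemma 6.** *In the anchored and tame case of Lemma 5, suppose $\Lambda\ge16$ and all visited rows have level $\nu\ge4$. After the step they have level $\nu^{2m-1}$.*

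*Proof.* Write the visited rows as $(\alpha_k,\xi_k)$. Put $\Pi=\prod_k\xi_k$ and $\Pi_j=\Pi/\xi_j$. By Lemma 4,
$$z=\Pi+\kappa\textstyle\prod_k\alpha_k+O(\theta|\Pi|)-(\kappa\pm1).$$
Here $\kappa\prod_k|\alpha_k|\le|\Pi|/4$ and $\kappa+1\le|\Pi|/8$, so $|z|\ge|\Pi|/2$. Similarly,
$$\psi_j=\big(\textstyle\prod_{k\ne j}\alpha_k,\ \Pi_j\big)+O(\theta|\Pi_j|).$$
Its coordinates therefore satisfy $|\psi_j^{(2)}|\ge|\Pi_j|/2$ and $|\psi_j^{(1)}|\le|\psi_j^{(2)}|$. Hence
$$y:=|g_j^{(2)}|\ge\gamma\Pi_j^2|\xi_j|/4\ge4\nu^{2m-2}|\xi_j|.$$
By (7), $|\xi_j'|\ge y-|\xi_j|-1\ge y/2\ge\nu^{2m-1}u$. Also, since $\kappa\ge12u$,
$$|\alpha_j'|\le\frac{|\xi_j|}{2u}+\frac{y+1}\kappa\le\frac{|\xi_j'|}{4u}+\frac{3|\xi_j'|}\kappa\le\frac{|\xi_j'|}{2u}.\qquad∎$$

## C Proofs

### C.1 Proof of Theorem 1

Take $\tau=\bar\kappa^{2/m}$, or $\tau=1$ for the last assertion. Let $h_t$ be the right side of (3); the case $h_0=0$ is trivial. Put
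$$L=8\mu r,\qquad N=(m+1)d(9\tau L)^{m-1},\qquad b=\eta N+\frac1{C_1\log d}.$$
Choosing $C_1$ large and then $c$ small makes $b\log d$ and $h_0$ as small as we wish.

Let $\zeta$ be the first time at which $\|\Delta_t\|_F^2>h_t$ or some score exceeds $L/d$. In Steps 1–3 we fix $t<\zeta$, condition on the past, and drop the subscript $t$.

*Step 1: Bounds on the residual.* By (1) and Lemma 3, $\|\mathcal P\mathcal X\|_F^2\le N$. Also $\mathbb E\|\mathcal P\mathcal X\|_F^2=\operatorname{tr}\mathcal P\le\mathsf{dof}$. As in Li et al. (2023), the identities $\mathcal T^*\times_jP_j^{*\perp}=0$ and $\mathcal T\times_kP_k=\mathcal T$ give
$$\Delta=\Delta\times_{j=1}^mP_j^*+\sum_j\Delta\times_{k<j}P_k^*\times_jP_j^{*\perp}\times_{k>j}P_k.$$
Every term has incoherent projectors in at least $m-1$ modes, so $\langle\mathcal X,\Delta\rangle^2\lesssim Nh$. Since $\eta B^2\le h/(C_1\log d)$, we obtain
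$$\eta z^2\lesssim bh,\qquad\|\mathcal D\|_F^2\lesssim b^2h,\qquad\mathbb E\|\mathcal D\|_F^2\le\eta^2(Nh+\mathsf{dof}\,\sigma^2)\le\eta h/16.\tag{8}$$
We also have
$$z^2\lesssim(\tau L)^m\le\tau LN/d,\qquad\mathbb E[z^2\mid\omega_j]\le d\|\Delta_{(j)}^\top e_{\omega_j}\|^2+B^2\lesssim\tau^mL.\tag{9}$$
When $\tau^m=\bar\kappa^2$, these follow from Lemma 3(ii) applied to $\mathcal T$ and $\mathcal T^*$. For the last assertion of the theorem, they follow from $h\le L/d$ and $z^2\lesssim Nh$.

*Step 2: Bounding the Frobenius error.* Since $h$ is small, Lemma 2 gives
$$\|\Delta_{t+1}\|_F^2\le\|\Delta\|_F^2+G,\qquad G=2\langle\Delta,\mathcal D\rangle+2\|\mathcal D\|_F^2.$$
We have $\mathbb E\langle\Delta,\mathcal D\rangle=-\eta\|\mathcal P\Delta\|_F^2$ and $\mathbb E\langle\mathcal X,\mathcal P\Delta\rangle^2\le h$. Thus Lemma 2 and (8) yield
$$\mathbb EG\le-\eta\|\Delta\|_F^2+\eta h/8,\qquad|G|\lesssim bh,\qquad\mathbb EG^2\lesssim\eta bh^2.$$
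Put $Y_t=\|\Delta_t\|_F^2/h_t$, so that $Y_0\le1/2$. Since $h_{t+1}\ge(1-\eta/4)h_t$,
$$Y_{t+1}\le(1-\eta/2)Y_t+\eta/4+(G-\mathbb EG)/h_{t+1}.$$
Lemma 1 applies with $a=\eta/2$ and increment bound $O(b)$.

*Step 3: Bounding the scores.* Fix $j,i$. By Lemma 3(i) and (2), the score increases by at most $G_1+G_2$, where
$$G_1=-2\eta z\,w^\top\mathcal X_{(j)}p,\qquad G_2=\tau^{-1}\|\mathcal D_{(j)}^\top w\|^2.$$

Since $\|p\|\le2\|Mp\|\le2\sqrt\ell$, we have $\|\Delta_{(j)}p\|\le0.1\sqrt\ell$ and $\|\mathcal T^*_{(j)}p\|\le1.1\sqrt\ell$. By (6) and the incoherence of $\mathcal T^*$,
$$w^\top\Delta_{(j)}p=\ell-e_i^\top\mathcal T^*_{(j)}p-(Mp)^\top\Delta_{(j)}p\ge0.9\ell-1.1\sqrt{\ell\mu r/d}\ge\ell/2-\mu r/d.$$
Hence $\mathbb EG_1\le-\eta\ell+\eta L/(4d)$.

Put $q=d^{m-1}\|Q_je_{\omega_{-j}}\|^2\le N/d$. The quantity $(w^\top\mathcal X_{(j)}p)^2$ is at most $N\|p\|^2$ and has mean at most $\|p\|^2$. Using $\|p\|^2\le L/(d\tau)$ and (9), we get
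$$|G_1|\lesssim bL/d,\qquad\mathbb EG_1^2\lesssim\eta b(L/d)^2.$$

For $G_2$, write $w=P_jw+y$, where $\|y\|\le1$. By (2) and Lemma 3(ii),
$$G_2\le8\|\mathcal D\|_F^2L/d+2\tau^{-1}\eta^2z^2q\,d\,y_{\omega_j}^2\lesssim b^2L/d.\tag{10}$$
To bound its mean, note that $q\le2L^{m-1}+2q'$, where $q'=d^{m-1}\|Q_jQ_j^{*\perp}e_{\omega_{-j}}\|^2$. The variable $q'$ is independent of $\omega_j$, and
$$\mathbb Eq'=\|Q_jQ_j^{*\perp}\|_F^2\le4\|MQ_j^{*\perp}\|_F^2\le4h\le1.$$
The two bounds in (9) now give $\mathbb E[z^2q\mid\omega_j]\lesssim(\tau L)^m$. Since $\mathbb E[dy_{\omega_j}^2]\le1$, (8) and (10) imply $\mathbb EG_2\lesssim\eta(h+b)L/d$. In particular, $\mathbb EG_2\le\eta L/(4d)$ and $\mathbb EG_2^2\lesssim\eta b(L/d)^2$.

Lemma 1 therefore applies to $Y_t=d\,\ell_{j,i}(\mathcal T_t)/L$, with $Y_0\le1/8$, $a=\eta$ and increment bound $O(b)$.

*Step 4: Controlling the probability.* A union bound over the $md+1$ processes gives
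$$\mathbb P(\zeta=t)\le(md+1)e^{-\Omega(1/b)}\le d^{-10}.$$
Summing over $1\le t\le T$ proves (3). Lemma 3(ii) gives the incoherence bound. ∎

### C.2 Proof of Theorem 2

Start from the anchored factorization with core $\mathcal C^*$ and factors $[\mathbf a_0,\mathbf x]$. Lemma 5 defines a factorization for every $t<\zeta$. Let $\zeta'\le\zeta$ be the first time at which either $t=\zeta$ or the factorization is not anchored.

*Step 1: Most rows remain anchors.* For $t<\zeta'$, Cauchy–Schwarz and Lemma 4 give $\mathbb E\|g_j\|\lesssim\gamma\theta$, conditionally on the past. The step fails to be tame with probability at most $3m/H^2$.

We have $n\gamma\le2\theta d$ and $n/H^2\le2\theta d$. By Markov's inequality, with probability $1-O(\theta)$ the steps $t<n\wedge\zeta'$ have two properties:

- at most $d/50$ of them are not tame;
- for each $j$, the sum of $\|g_j\|+\gamma\theta$ over them is at most $\theta d/50$.

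Suppose these properties hold, with $\zeta'\le n$ and $\zeta'<\zeta$. By (7), each mode has at most $|S|+d/50+d/50\le d/10$ non-anchors at time $\zeta'$. This contradicts the definition of $\zeta'$. Hence the event
$$\mathcal A=\{\text{every }t\le n\text{ with }t<\zeta\text{ satisfies }t<\zeta'\}$$
has probability $1-O(\theta)$.

*Step 2: Rows in $S$ are corrected slowly.* Fix a mode $j$ and $i\in S$. Write this row as $f_t=(\alpha_t,\xi_t)$, so $f_0=(0,s_i)$. Consider a visit at a time $t<\zeta'$. Below, expectations and $L^p$ norms at a visit are taken over the uniform index $\omega_{-j}$.

Put $\varsigma=\prod_{k\ne j}s_{\omega_k}$, a uniform sign, and $\phi^*=(1,\varsigma)$. Then
$$z=-\kappa(1-\alpha_t)+z',\qquad z'=(\xi_t-s_i)\varsigma+f_t^\top K(\phi_j-\phi^*).$$
Lemma 4 gives
$$\|z'\|_{L^2}\lesssim1+\|f_t\|,\qquad\|K(\phi_j-\phi^*)\|_{L^2}+\|\psi_j-\phi^*\|_{L^2}\lesssim\theta.\tag{11}$$

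Let $\zeta_i$ be the minimum of $\zeta'$ and the first time at which $\|K(f_t-f_0)\|>\sqrt\theta\kappa$. Before $\zeta_i$ we have $|\alpha_t|\le\sqrt\theta$ and $\|f_t\|\le2\sqrt\theta\kappa\le H$. At a visit, $\mathbb E\|g_j\|\lesssim\gamma\kappa$, and the step is not tame with probability at most $3m/H^2$.

The expected number of visits before time $n$ is at most $2\theta\min\{\gamma^{-1},\kappa^2\}$. So, with probability $1-O(\sqrt\theta)$, all visits before $n\wedge\zeta_i$ are tame and their values of $\|g_j\|+\gamma\theta$ sum to at most $\sqrt\theta\kappa$. Call this event $\mathcal A_i$. On $\mathcal A\cap\mathcal A_i$, (7) shows that every $t\le n$ with $t<\zeta$ satisfies $t<\zeta_i$. At these times, (11) gives
$$d\,\|(\Delta_t)_{(j)}^\top e_i\|^2=\|z\|_{L^2}^2\ge\kappa^2/4.$$

By Markov's inequality, with probability $1-O(\sqrt\theta)$ the event $\mathcal A_i$ holds for at least half of $S$. On that event and $\mathcal A$, we get $\|\Delta_t\|_F^2\ge\kappa^2|S|/(8d)$ at all the times above. With (4), this proves (a) for $t<\zeta$. The bound at $t=\zeta$ holds because $\theta\ge\|\Delta_0\|_F$.

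*Step 3: Rows in $S$ acquire large weak coordinates.* Assume the hypotheses of (b). Then $\gamma\ge\kappa^{-2}$ and $n=\lfloor2\theta/\eta\rfloor$. Put
$$t_0=\lceil\theta/\eta\rceil,\qquad A=\kappa\sqrt\gamma=\sqrt\Lambda\,u,\qquad\mathcal G=\{\zeta'>n\}.$$

At a visit, $\mathbb E\psi_j\phi_j^\top=I$. Hence, by (11),
$$\bar\psi:=\mathbb E\psi_j^{(2)}=\mathbb E\big[\psi_j^{(2)}(1-\phi_j^{(1)})\big]=O(\theta/\kappa).$$
Decompose
$$g_j^{(2)}=\gamma\kappa\varsigma+\gamma\kappa\big[(1-\alpha_t)(\psi_j^{(2)}-\bar\psi)-\varsigma\big]+\gamma\big[\kappa(1-\alpha_t)\bar\psi-z'\psi_j^{(2)}\big].\tag{12}$$

Let $\zeta_i'$ be the minimum of $\zeta_i$ and the first time at which $|\xi_t|>A$. Before $\zeta_i'$, the first bracket is centered with $L^2$ norm $O(\sqrt\theta)$, and the second has $L^1$ norm $O(A)$.

Sum over the visits before $t_0\wedge\zeta_i'$, whose expected number is at most $2\theta/\gamma$. By Doob's inequality, the largest absolute partial sum of the middle term of (12) has mean $O(\gamma\kappa\sqrt\theta\sqrt{\theta/\gamma})=O(\theta A)$. The absolute values of the last term, together with $\gamma\theta$ per visit and $|\xi_0|=1$, also have total mean $O(\theta A)$.

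Let $W_t$ be the sum of $\gamma\kappa\varsigma$ over all visits before time $t$. By Markov's inequality and (7), outside an event of probability $O(\theta^{1/4})$, on $\mathcal G\cap\mathcal A_i$ we have
$$|\xi_t-W_t|\le\theta^{3/4}A\qquad\text{for all }t\le t_0\wedge\zeta_i'.\tag{13}$$

The walk $W_t$ has independent, identically distributed, centered increments, and $\operatorname{Var}W_{t_0}\in[\theta A^2,2\theta A^2]$. Kolmogorov's inequality gives $\max_{t\le t_0}|W_t|\le A/2$ with probability $1-O(\theta)$. The Berry–Esseen error for $W_{t_0}$ is $O(\sqrt{d/t_0})=O(\sqrt\theta)$, because $\gamma\le\theta^2$. Hence $|W_{t_0}|\ge2\theta^{3/4}A$ with probability $1-O(\theta^{1/4})$.

On these events, (13) gives $|\xi_t|<A$ up to and including time $t_0\wedge\zeta_i'$. Since $\zeta_i>n$ on $\mathcal G\cap\mathcal A_i$, this forces $\zeta_i'>t_0$. Therefore
$$|\xi_{t_0}|\ge\theta^{3/4}\sqrt\Lambda\,u\ge\Lambda^{1/4}u,\qquad|\alpha_{t_0}|\le1,$$
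and the row has level $\Lambda^{1/4}\ge4$.

Define
$$\nu_k=\Lambda^{(2m-1)^k/4},\qquad\rho_k=\kappa^{2-7m^k},\qquad t_k=t_0+k\lceil d/\kappa\rceil.$$
Let $\mathcal B_k$ be the event that $t_k<\zeta'$ and each mode has at least $\rho_kd$ rows of level $\nu_k$ at time $t_k$. Since $\rho_0d\le|S|/2$, Markov's inequality applied to the unsuccessful rows gives
$$\mathbb P(\mathcal G\setminus\mathcal B_0)\lesssim\theta^{1/4}.$$

*Step 4: The cascade.* Let $k_*$ be the least integer with
$$(2-1/m)^{k_*}\ge14\log\kappa/\log\Lambda.$$
Then $k_*\lesssim\log\kappa$, so $t_{k_*}\le t_0+d\le n$. Also $m^{k_*}\le m(14\log\kappa/\log\Lambda)^\beta$, so (5) gives $\rho_{k_*}\ge1/H$.

Fix $k<k_*$ and condition on a history up to time $t_k$ that lies in $\mathcal B_k$. By Lemma 4, each mode $j$ has a set $I_j$ of at least $\rho_kd/2$ rows of level $\nu_k$ and norm at most $H$.

Let $Z$ count the steps in $[t_k,t_{k+1})$ whose index lies in $I_1\times\cdots\times I_m$ and which share no visited row with another step of this window. The count depends only on the independent indices in the window, and
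$$\mathbb EZ\ge\frac d\kappa\Big(\frac{\rho_k}2\Big)^m\Big(1-\frac m\kappa\Big)\ge2\rho_{k+1}d.$$
Changing one index changes $Z$ by at most $2m+1$. The Efron–Stein inequality gives $\operatorname{Var}Z\lesssim d$, and Chebyshev's inequality gives
$$\mathbb P(Z<\rho_{k+1}d)\lesssim H^2/d\le d^{-1/2}.$$

On $\mathcal G$, unvisited rows do not change. Each counted step is therefore tame and visits rows of level $\nu_k$. By Lemma 6, these rows reach level $\nu_{k+1}$, and they keep it until $t_{k+1}$. Different counted steps visit different rows. Thus
$$\mathbb P\big((\mathcal G\cap\mathcal B_k)\setminus\mathcal B_{k+1}\big)\lesssim d^{-1/2}.$$

*Step 5: Controlling the probability.* The event $\mathcal B_{k_*}$ is empty. Otherwise Lemma 4 and the definition of $k_*$ would give
$$3\ge\|F_j\|_F^2\ge\rho_{k_*}\nu_{k_*}^2\ge\kappa^2.$$
Consequently
$$\mathbb P(\zeta>n)\le\mathbb P(\mathcal A^c)+\mathbb P(\mathcal G)\lesssim\theta^{1/4}+k_*d^{-1/2}.$$
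For small $\theta$ and large $C$, this probability is below $0.01$. ∎

### C.3 Proof of Theorem 3

We use a block-diagonal embedding, as in the lower bound of Candès and Tao (2010). Place Example 1, with side $d'$, on the first $d'$ coordinates of each mode. Add to both tensors $r-2$ diagonal blocks on disjoint coordinates, each of side $d'/2$, with constant entries and Frobenius norm one. All other entries are zero. Since $\mu r/d=2/d'$, the stated rank, incoherence, condition number and initial error follow.

While the iterate has this form, an index outside the first block has zero residual and changes nothing. For an index inside it, (1) shows that the update before retraction is the one for Example 1 with step size $\eta'=\eta(d/d')^m$. This step size satisfies $\eta'd'\kappa^{2-2/m}=\Lambda$ and $\eta'\le\theta^2/d'$.

The Gram matrices of the unfoldings are block diagonal. We take each singular vector to be supported on one block, which is automatic unless singular values of different blocks tie. If HOSVD discards the direction of an added block in some mode, that block becomes zero and the error is at least $1>\theta$. Otherwise it keeps the added blocks and applies rank-two HOSVD to the first block. So the embedded run leaves the ball no later than the run on Example 1 that it simulates.

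Among the first $\lceil1/\eta\rceil$ indices, the number in the first block is binomial with mean at least $1/\eta'\ge d'$. By Chebyshev's inequality it exceeds $2\theta/\eta'$ with probability at least $0.99$. These indices are independent and uniform in the block, so Theorem 2(b) completes the proof. ∎
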